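# On Rao-Blackwellization without Reversibility for Graph Sampling via Neighborhood Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Xu and Eun proved that replacing each sample of a reversible random walk by a neighborhood average never increases the asymptotic variance, and they computed the gain exactly. Without reversibility, this replacement can do harm. We construct a one-hop estimator that keeps the guarantee, with an exact formula for the gain, for every finite irreducible chain, every target function and any node-dependent exploration probabilities. It uses the stationary weights up to a constant and the transition probabilities in both directions. For a reversible chain with full exploration, it equals their estimator. We then improve the reversible case itself: on a non-bipartite graph, a correction that needs no further queries strictly lowers their asymptotic variance unless it is already zero. We also give one-hop estimators for the non-backtracking and delayed-acceptance walks. Finally, among fixed local rules that are unbiased and never increase the variance on any chain, we determine within a factor of about four the exploration radius needed for a strict gain.**

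## I. Introduction

Many networks can be examined only by crawling, so their statistics are estimated along a random walk [2]. When the attributes of a visited node's neighbors are available, it is natural to use them too. Lee, Xu and Eun [1] showed how to do so with a guarantee. They replace the numerator and denominator of the usual ratio estimator by one-step conditional expectations, a form of *Rao-Blackwellization*. Their main theorem states that, for a *reversible* walk, the asymptotic variance falls by an explicit nonnegative amount. It extends a theorem of McKeague and Wefelmeyer [3]. Reversibility also underlies the explicit optimal control-variate coefficients of Dellaportas and Kontoyiannis [4].

This hypothesis excludes the samplers that gain efficiency by avoiding backtracking [5], [6], and conditioning correlated samples is known to carry risks [7]. Two results go beyond it. Berg, Zhu and Clayton [8] prove a variance reduction for deterministic-sweep Gibbs samplers, using the fact that each update is a projection. Azaïs, Henry and Péchoux [9] show that, for non-reversible chains, one step of conditioning does not increase the *sum* of the asymptotic variances of all state frequencies, although a second step can. That guarantee does not extend to an individual target function, as Section V shows. Other approaches fit control variates to estimated autocovariances [10], or alter the walk using a record of its visits [11], [12]. We keep the trajectory as it is and look for explicit local formulas.

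In this paper we strengthen the main theorem of [1] in two ways. First, we remove reversibility (Theorem 1). The key is to weight each edge by the *harmonic mean* of the stationary flows in its two directions. The resulting identity holds for each target function and contains the identity of [1] as a special case. Second, we improve the conclusion under the original hypothesis (Theorem 2). For a reversible walk on a non-bipartite graph, the estimator of [1] is strictly improved using the same data, unless its asymptotic variance is zero.

The gain in Theorem 1 comes from transitions that can be immediately reversed. The non-backtracking walk and the Metropolis-Hastings walk with delayed acceptance avoid such transitions, so we treat them separately (Theorem 3). We then show that exploration may vary from node to node and may be limited to a few random neighbors (Theorem 4). Last, we show that a fixed local rule that is safe on every chain can gain only through short cycles of the transition graph (Theorem 5). All comparisons concern asymptotic variance. The proofs are in the Appendix.

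## II. Preliminaries

### A. Markov Chains and Ratio Estimators

Let $\{X_k\}$ be an irreducible chain on $\mathcal N=\{1,\dots,n\}$, $n\ge3$, with transition matrix $\mathbf P$ and stationary distribution $\pi$. An *arc* is a pair $(i,j)$ with $P(i,j)>0$, possibly with $i=j$. Its stationary flow is $Q(i,j)=\pi(i)P(i,j)$. A pair $\{i,j\}$ of distinct nodes is a *two-way edge* if both $(i,j)$ and $(j,i)$ are arcs. Inner products and norms are those of $L^2(\pi)$.

A *statistic* $A=\{A_k\}$ is a fixed function of a window $X_k,\dots,X_{k+r}$ and possibly of finitely valued random choices made at $X_k$. We identify a node function $g$ with $g(X_k)$, and an arc function $\phi$ with $\phi(X_k,X_{k+1})$. A statistic is *centered* if its stationary mean is zero. Put

$$\hat\mu_t(A)=\frac1t\sum_{k=1}^tA_k,\qquad \sigma(A,A')=\lim_{t\to\infty}t\,\mathrm{Cov}[\hat\mu_t(A),\hat\mu_t(A')],$$

and $\sigma^2(A)=\sigma(A,A)$. We write $A\equiv A'$ if $\sigma^2(A-A')=0$. For example, $g(X_k)\equiv g(X_{k+1})$. The ergodic and central limit theorems hold for all these statistics, from any initial state [13, Ch. 17].

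The goal is to estimate the uniform average $\mu=n^{-1}\sum_if(i)$. As in [1], the weights $w(i)=c/\pi(i)$ are available for some constant $c>0$, and we set

$$\psi=wf,\qquad h=\frac{\psi-\mu w}{cn}.$$

The function $h$ is centered, and it vanishes only if $f$ is constant.

Let $T$ be a linear map from node functions to statistics with $\mathbb E[Tg]=\mathbb E_\pi[g]$. Its *ratio estimator* $\hat\mu_t(T\psi)/\hat\mu_t(Tw)$ satisfies

$$\frac{\hat\mu_t(T\psi)}{\hat\mu_t(Tw)}-\mu=\frac{cn}{\hat\mu_t(Tw)}\,\hat\mu_t(Th).\tag{1}$$

Since $\hat\mu_t(Tw)\to cn$, the estimator converges almost surely to $\mu$, which is asymptotic unbiasedness in the sense of [1]. By Slutsky's theorem, it is asymptotically normal with asymptotic variance $\sigma^2(Th)$.

The ordinary estimator has $Tg=g$, and the Rao-Blackwellized estimator has $Tg=\mathbf Pg$. Theorem 2 of [1] says that, for ergodic reversible $\mathbf P$,

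$$\sigma^2(h)-\sigma^2(\mathbf Ph)=\|h+\mathbf Ph\|^2.\tag{2}$$

### B. Control Variates from Circulations

We will subtract martingale differences from the samples, as in [14]. Their covariance with the estimator usually involves the solution of a Poisson equation, which a crawler cannot compute. For the following family, that solution drops out.

A real function $\kappa$ on arcs is a *circulation* if $\kappa(i):=\sum_j\kappa(i,j)=\sum_j\kappa(j,i)$ for every $i$. Its *score* is

$$s_\kappa(i,j)=\frac{\kappa(i,j)}{Q(i,j)}-\frac{\kappa(i)}{\pi(i)}.$$

**Lemma 1:** The score has conditional mean zero given $X_k$. For every centered arc function $\phi$,

$$\sigma(\phi,s_\kappa)=\sum_{(i,j)}\kappa(i,j)\phi(i,j),\qquad \sigma^2(s_\kappa)=\sum_{(i,j)}\frac{\kappa(i,j)^2}{Q(i,j)}-\sum_i\frac{\kappa(i)^2}{\pi(i)}.\qquad\square$$

The lemma is not new. It is the identity behind the Cramér-Rao bound for chains parametrized by their stationary flows; see [15], and [16] for a related use of flow perturbations. Our contribution is to choose circulations that are locally computable and always have the right scale.

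## III. Rao-Blackwellization for General Random Walks

### A. Arbitrary Transition Matrix

Fix probabilities $q(i)\in[0,1]$. At each visit to $i$, the sampler explores the neighborhood with probability $q(i)$, independently of everything else. Let $Y_k$ indicate exploration at time $k$. With the convention $0/0=0$, define

$$b(i,j)=\frac{2q(j)Q(j,i)}{q(i)Q(i,j)+q(j)Q(j,i)},\qquad H(i,j)=q(i)Q(i,j)\,b(i,j).$$

Then $H(i,j)=H(j,i)$ is the harmonic mean of $q(i)Q(i,j)$ and $q(j)Q(j,i)$. The factor $b/2$ has the form of Barker's acceptance probability [17], although we reject no moves. For a node function $g$, let

$$a_g(i,j)=b(i,j)[g(i)+g(j)],\qquad \mathbf Kg(i)=\sum_jP(i,j)\,a_g(i,j).$$

For $\theta\in\mathbb R$, our samples are

$$(T_\theta g)_k=g(X_{k+1})-\theta\,(Cg)_k,\qquad (Cg)_k=Y_k\big[a_g(X_k,X_{k+1})-\mathbf Kg(X_k)\big].\tag{3}$$

Exploring $i$ means reading $f(j)$, $w(j)$, $q(j)$, $P(i,j)$ and $P(j,i)$ for its neighbors $j$. The constant $c$ cancels in $b$. Finally, define the positive semidefinite form

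$$B(g,g')=\frac12\sum_{i,j}H(i,j)[g(i)+g(j)][g'(i)+g'(j)]=\mathbb E_\pi[q\,g'\,\mathbf Kg].$$

Our main result follows.

**Theorem 1:** For every irreducible $\mathbf P$, every $f$ and every $q:\mathcal N\to[0,1]$, the ratio estimator of $T_\theta$ is asymptotically unbiased, and

$$\sigma^2(h)-\sigma^2(T_\theta h)=\theta^2\,\mathbb E_\pi\big[q(\mathbf Kh)^2\big]+2\theta(1-\theta)B(h,h).\tag{4}$$

In particular,

$$\sigma^2(h)-\sigma^2(T_1h)=\mathbb E_\pi\big[q(\mathbf Kh)^2\big]\ge0.\tag{5}$$

For $\theta\in(0,1]$, the gain (4) is nonnegative, and it is zero exactly when $h(i)+h(j)=0$ for all $(i,j)$ with $H(i,j)>0$. It is therefore positive for every nonconstant $f$ if $q>0$ and the two-way edges form a connected non-bipartite graph on $\mathcal N$. □

If $\mathbf P$ is reversible and $q=1$, then $b=1$ on every arc, $\mathbf K=\mathbf I+\mathbf P$, and $(T_1g)_k=\mathbf Pg(X_k)$. We recover the estimator of [1] sample by sample, and (5) becomes (2). For other chains, (3) is a control-variate estimator and need not be a conditional expectation.

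The multi-step estimators of [3] and the coefficient tuning of [4] also have counterparts without reversibility.

**Corollary 1:** Let $\mathbf P$ be irreducible, $q=1$ and $\mathbf S=\mathbf K-\mathbf I$.

(a) The $r$-hop samples $T^{(r)}g=g-C\big(\sum_{l=0}^{r-1}\mathbf S^lg\big)$ satisfy

$$\sigma^2(h)-\sigma^2(T^{(r)}h)=\sum_{l=0}^{r-1}\|\mathbf K\mathbf S^lh\|^2 .$$

If $\mathbf P$ is reversible, then $T^{(r)}g\equiv\mathbf P^rg$.

(b) Suppose $B(h,h)>0$. Let $\tilde h=\psi-\tilde\mu w$, where $\tilde\mu$ is the ordinary ratio estimate, and let

$$\tilde\theta=\hat\mu_t(\tilde h\,\mathbf K\tilde h)\big/\hat\mu_t\big((C\tilde h)^2\big).$$

The ratio estimator of $T_{\tilde\theta}$ attains the maximum of (4) over $\theta\in\mathbb R$, namely $B(h,h)^2/\big(2B(h,h)-\|\mathbf Kh\|^2\big)$. □

By (a), an additional hop never hurts, whatever the target function. For the powers of a non-reversible $\mathbf P$, this fails even for the summed variance [9].

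### B. A Strict Improvement without Further Queries

After a step from $i$ to $j$, the walk returns to $i$ with probability $P(j,i)$. Whether it does so provides another control variate. For a two-way edge, put

$$L(i,j)=\pi(i)+\pi(j)-Q(i,j)-Q(j,i),$$

which is positive because the chain is irreducible and $n\ge3$. For an arc function $\phi$ and $(i,j,l)=(X_k,X_{k+1},X_{k+2})$, define

$$(U\phi)_k=\frac{\pi(j)}{L(i,j)}\,[\phi(i,j)+\phi(j,i)]\,\big[\mathbb I\{l=i\}-P(j,i)\big]\tag{6}$$

if $\{i,j\}$ is a two-way edge, and $(U\phi)_k=0$ otherwise. For a node function $F$, we use $\phi(i,j)=F(i)$.

**Theorem 2:** For every irreducible $\mathbf P$, the statistic $U\phi$ has mean zero. If $\phi$ is centered, then

$$\sigma^2(\phi)-\sigma^2(\phi-U\phi)=\sum_{\{i,j\}\text{ two-way}}\frac{Q(i,j)Q(j,i)}{L(i,j)}\,[\phi(i,j)+\phi(j,i)]^2 .\tag{7}$$

Suppose that $\mathbf P$ is reversible and its graph of two-way edges is non-bipartite. Then (7) is positive for every nonzero centered node function. In particular, the ratio estimator of $g\mapsto\mathbf Pg-U\mathbf Pg$ is asymptotically unbiased, and

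$$\sigma^2(\mathbf Ph-U\mathbf Ph)<\sigma^2(\mathbf Ph)\quad\text{whenever }\sigma^2(\mathbf Ph)>0.\qquad\square$$

For the simple random walk, with degrees $d(i)$, the improved sample is

$$\mathbf Pg(i)-[\mathbf Pg(i)+\mathbf Pg(j)]\,\frac{d(j)\,\mathbb I\{l=i\}-1}{d(i)+d(j)-2}.$$

The estimator of [1] has already obtained every quantity in this expression, and only the last three positions need to be stored. Unlike the Rao-Blackwellization of Metropolis rejections [18], the correction helps walks that never reject.

Under the same hypotheses, Theorem 2 strictly improves the estimators of [3], and those of [4] with any fixed coefficients, including the optimal ones, unless their variance is zero. All of them average node functions. With $\phi=h$, it improves the ordinary estimator with no exploration at all. For a general chain with $q=1$, it applies to $\phi=T_\theta h$, so the gains (4) and (7) add.

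### C. Walks That Avoid Backtracking

We next consider the walks of [5], [6]. Let $\mathbf P$ be reversible, and write

$$N(j)=\{l\ne j:P(j,l)>0\},\qquad \varepsilon(j)=1-P(j,j),\qquad p_j(l)=P(j,l)/\varepsilon(j).$$

For each $j$, let $\mathbf R_j$ be a transition matrix on $N(j)$ that is reversible with respect to $p_j$. The state of the walk is $(i,j)$, where $j$ is the current node and $i$ is the last different node. The state stays unchanged with probability $P(j,j)$ and becomes $(j,l)$ with probability $\varepsilon(j)R_j(i,l)$. We assume that this chain is irreducible and write $\sigma_R^2$ for its asymptotic variances. The current node has stationary distribution $\pi$.

Every visited neighborhood is now explored, and $q$ plays a different role. Choose $q(j)\in[0,1]$ such that

$$\text{every eigenvalue of }\mathbf R_j\text{ is at least }-\frac{1-q(j)}{1+q(j)}.\tag{8}$$

Define $a_g$ and $\mathbf K$ from $\mathbf P$ and $q$ as before. Put $\alpha_j(l)=a_g(j,l)$ and $\bar\alpha_j=\sum_{l\in N(j)}p_j(l)\alpha_j(l)$. On $N(j)$, let $x_j=(\mathbf I+\mathbf R_j)^{-1}(\alpha_j-\bar\alpha_j)$, or $x_j=0$ if $q(j)=0$. For a step from $(i,j)$, set

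$$C_Rg=\begin{cases}q(j)\,[\alpha_j(j)-\mathbf Kg(j)]&\text{if the walk stays,}\\ q(j)\,[\bar\alpha_j-\mathbf Kg(j)+x_j(l)-\mathbf R_jx_j(i)]&\text{if it moves to }l.\end{cases}\tag{9}$$

Two walks from [6] belong to this class.

- In the *non-backtracking random walk* (NBRW), $\mathbf P$ is the simple random walk, and $l$ is uniform on $N(j)\setminus\{i\}$. At a leaf the walk turns back.
- In *Metropolis-Hastings with delayed acceptance* (MHDA), $\mathbf P$ is the Metropolis-Hastings walk. If an accepted move would return to $i$ and $d(j)>1$, a second candidate $l$ is drawn uniformly from $N(j)\setminus\{i\}$. It replaces $i$ with probability $\min\{1,P(j,l)^2/P(j,i)^2\}$.

**Theorem 3:** For an irreducible walk of this class satisfying (8), the ratio estimator of $g\mapsto g-C_Rg$ is asymptotically unbiased, and

$$\sigma_R^2(h)-\sigma_R^2(h-C_Rh)\ge\mathbb E_\pi\big[q(\mathbf Kh)^2\big].\tag{10}$$

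NBRW and MHDA both satisfy (8) with $q(j)=|1-2/d(j)|$. With this choice, (10) is an equality for NBRW. □

Both estimators need only the degrees and $f$-values of the current node and its neighbors. On a non-bipartite graph of minimum degree at least three, the gain is positive for every nonconstant $f$. For MHDA, (9) requires solving a linear system of size $d(j)$. For NBRW, it simplifies to

$$C_Rg=\Big(1-\frac1{d(j)}\Big)a_g(j,l)+\frac1{d(j)}\,a_g(j,i)-\mathbf Kg(j).\tag{11}$$

## IV. Neighborhood Exploration: Costs and Limits

### A. Partial Exploration

To control cost, [1] randomizes between $g(X_k)$ and $\mathbf Pg(X_k)$. That scheme is unbiased for all targets only if $q$ is constant [1, Theorem 3], and it can be worse than no exploration [1, Corollary 1]. By Theorem 1, the estimator $T_1$ has neither drawback. For instance, it may explore high-degree nodes less often.

For reversible $\mathbf P$ and constant $q$, (5) gives

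$$\sigma^2(T_1h)=(1-q)\sigma^2(h)+q\,\sigma^2(\mathbf Ph).$$

The variance in [1, Theorem 5] has the additional term $-2q(1-q)\langle h,(\mathbf P-\mathbf P^2)h\rangle$, which can have either sign. Thus neither partial scheme dominates the other in this special case.

One can also avoid reading whole neighborhoods. At $X_k=i$, draw $m=m(i)\ge0$ additional nodes $J_1,\dots,J_m$ independently from $P(i,\cdot)$, and use

$$(Cg)_k=\frac1{m+1}\Big[m\,a_g(i,X_{k+1})-\sum_{l=1}^ma_g(i,J_l)\Big].\tag{12}$$

**Theorem 4:** With $q(i)=m(i)/(m(i)+1)$, Theorem 1 holds for the control variate (12). □

For a reversible walk, one extra neighbor per step thus yields exactly half of the gain (2), regardless of the degrees.

### B. How Far Must One Explore?

Theorem 1 gives no gain if the chain has neither loops nor two-way edges. We now show that some restriction of this kind is unavoidable.

Regard the arcs as the edges of an undirected multigraph, and measure distances there. A loop is a cycle of length one, and two opposite arcs form a cycle of length two. Fix a direction around each cycle $\Gamma$. Let $\chi_\Gamma(i,j)$ be $1$ or $-1$ according to whether $\Gamma$ traverses the arc $(i,j)$ forward or backward, and $0$ if it does not use that arc. Define

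$$g(\Gamma)=\sum_{(i,j)}\chi_\Gamma(i,j)\,g(i),\qquad \ell(h)=\min\{\text{length of }\Gamma:h(\Gamma)\ne0\},$$

with $\min\emptyset=\infty$.

A *rule of radius* $r\ge1$ computes $(Tg)_k$ as a fixed function of the path $X_k,\dots,X_{k+r}$ and the ball of radius $r$ about $X_k$. The ball comprises its nodes, their $g$-values, the ratios of their stationary probabilities, and the transition probabilities among them. A rule need not be linear. It is *safe* if, on every finite irreducible chain,

- $\mathbb E[Tg]=\mathbb E_\pi[g]$ for all $g$, and
- $\sigma^2(Tg)\le\sigma^2(g)$ for all centered $g$.

For example, $T_1$ with $q=1$ is a safe rule of radius one.

**Theorem 5:** Let $r\ge1$.

(a) There is a linear safe rule of radius $r$ such that $\sigma^2(Th)<\sigma^2(h)$ for every irreducible chain and every centered $h$ with $\ell(h)\le r$.

(b) If $h$ is centered and $\ell(h)>4r+1$, every safe rule of radius $r$ has $\sigma^2(Th)=\sigma^2(h)$. □

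When $\ell(h)$ is finite, the smallest useful radius therefore lies between $(\ell(h)-1)/4$ and $\ell(h)$. Part (b) concerns fixed local rules. It does not restrict procedures that learn from the whole trajectory.

## V. Numerical Examples

All values in this section are exact.

*A non-reversible walk.* Let

$$\mathbf P=\frac1{15}\begin{pmatrix}1&13&1\\7&1&7\\7&1&7\end{pmatrix},\qquad f=(1,-1,0).$$

Here $\pi$ is uniform and $h=f$. The function $\eta=(3,-5,2)/7$ solves $\eta-\mathbf P\eta=h$, with $\mathbf P\eta=(-4,2,2)/7$ and $\mathbf P^2\eta=-\tfrac25\mathbf P\eta$. We have $\sigma^2(h)=\|\eta\|^2-\|\mathbf P\eta\|^2$ and $\sigma^2(\mathbf Ph)=\|\mathbf P\eta\|^2-\|\mathbf P^2\eta\|^2$. For $q=1$, direct calculation gives $\mathbf Kh=h/4$. Together with (4), these give the following values.

| Estimator | Asymptotic variance |
|---|---|
| Ordinary | $2/21\approx0.095$ |
| Conditioning as in [1] | $24/175\approx0.137$ |
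| Theorem 1, $\theta=1$ | $3/56\approx0.054$ |
| Corollary 1(b), $\tilde\theta\to4/7$ | $0$ |

*The non-backtracking walk.* Suppose that two adjacent nodes $u,v$ have degree two, and that the other neighbor of $u$ has degree at least three. Let $f=\mathbb I_{\{u\}}-\mathbb I_{\{v\}}$. NBRW visits $u$ and $v$ in pairs, so the partial sums of $h$ are bounded and $\sigma_R^2(h)=0$. Replacing each sample by its one-step conditional expectation subtracts a nondegenerate martingale and makes the variance positive. By Theorem 3, the estimator based on (11) keeps it at zero.

*Regular graphs.* For the simple random walk on a non-bipartite $d$-regular graph, suppose $\mathbf Ph=\lambda h\neq0$. Then $\sigma^2(\mathbf Ph)=\lambda^2\|h\|^2(1+\lambda)/(1-\lambda)$, and (7) gives

$$\frac{\sigma^2(\mathbf Ph-U\mathbf Ph)}{\sigma^2(\mathbf Ph)}=1-\frac{1-\lambda}{2(d-1)}.$$

The free correction is modest at high degrees and can be large at low degrees. The ratio is $1/4$ on the triangle, and it tends to zero for the smallest eigenvalue of a long odd cycle.

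## VI. Conclusion

Weighting neighbors by the harmonic mean of opposite flows extends the variance identity of [1] to all finite irreducible chains and to node-dependent exploration. The same method gives one-hop estimators for NBRW and MHDA. For reversible walks on non-bipartite graphs, it strictly improves the estimator of [1] without further queries, unless that estimator already has zero asymptotic variance. For safe local rules, a gain requires a short cycle around which $h$ has a nonzero signed sum. We have not addressed finite-sample error or the best choice of $q$ under a cost model.

## Appendix: Proofs

### A. Proof of Lemma 1

We have $\sum_jQ(i,j)s_\kappa(i,j)=0$, so the scores are martingale differences. Hence $\sigma^2(s_\kappa)=\mathbb E[s_\kappa^2]$, which expands to the stated formula.

Since $\phi$ is centered and $\mathbf P$ is irreducible, there is $\eta$ with $\eta(i)-\mathbf P\eta(i)=\sum_jP(i,j)\phi(i,j)$. Then

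$$M_k=\phi(X_k,X_{k+1})+\eta(X_{k+1})-\eta(X_k)\tag{13}$$

is a martingale difference, and $M\equiv\phi$. Consequently,

$$\sigma(\phi,s_\kappa)=\mathbb E[M_k\,s_\kappa(X_k,X_{k+1})]=\sum_{(i,j)}\kappa(i,j)[\phi(i,j)+\eta(j)-\eta(i)].$$

The terms in $\eta$ cancel because $\kappa$ is a circulation. ∎

### B. Proofs of Theorems 1 and 4

Under either (3) or (12), $Cg$ is a martingale difference for the filtration that includes the earlier exploration choices. Unbiasedness follows from (1).

Take $M$ from (13) with $\phi(i,j)=h(i)$, and let a subscript $i$ denote conditioning on $X_k=i$. Both schemes satisfy

$$\mathbb E_i[M_k(Cg)_k]=q(i)\,\mathbb E_i[M_k\,a_g(i,X_{k+1})],\qquad \mathbb E_i[(Cg)_k^2]=q(i)\,\mathrm{Var}_i[a_g(i,X_{k+1})].$$

For (3), use the independence of $Y_k$. For (12), use the independence of the draws and $(m^2+m)/(m+1)^2=q(i)$.

Averaging the first identity over $\pi$ gives

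$$\sigma(h,Cg)=\sum_{i,j}H(i,j)[g(i)+g(j)][h(i)+\eta(j)-\eta(i)]=B(g,h).\tag{14}$$

The terms in $\eta$ cancel because $H(i,j)[g(i)+g(j)]$ is symmetric, and thus a circulation.

Whenever $H(i,j)>0$, we have $b(i,j)+b(j,i)=2$. Symmetrizing therefore gives

$$\sum_{i,j}q(i)Q(i,j)a_g(i,j)^2=\sum_{i,j}H(i,j)\,b(i,j)\,[g(i)+g(j)]^2=2B(g,g).$$

It follows that

$$\sigma^2(Cg)=\sum_i\pi(i)q(i)\,\mathrm{Var}_i[a_g(i,X_{k+1})]=2B(g,g)-\mathbb E_\pi[q(\mathbf Kg)^2].\tag{15}$$

The gain is $2\theta\sigma(h,Ch)-\theta^2\sigma^2(Ch)$, and substituting (14) and (15) yields (4).

If $h(i)+h(j)=0$ wherever $H(i,j)>0$, then $q\mathbf Kh=0$ and $B(h,h)=0$. Otherwise $\mathbb E_\pi[qh\mathbf Kh]=B(h,h)>0$, which forces $\mathbb E_\pi[q(\mathbf Kh)^2]>0$. This proves the criterion for equality. Finally, a function that changes sign across every edge of a connected non-bipartite graph is zero. ∎

### C. Proof of Corollary 1

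(a) Since $B(g,g')=\langle g',\mathbf Kg\rangle$ is symmetric, $\mathbf K$ and $\mathbf S$ are self-adjoint. Let $G=\sum_{l<r}\mathbf S^lh$, so that $(\mathbf I-\mathbf S)G=h-\mathbf S^rh$. By (14) and (15), the gain is

$$\begin{aligned}\langle\mathbf KG,\,2h-(\mathbf I-\mathbf S)G\rangle&=\langle\mathbf KG,(\mathbf I+\mathbf S^r)h\rangle\\&=\Big\langle h,\mathbf K\sum_{l<2r}\mathbf S^lh\Big\rangle=\Big\langle h,\mathbf K^2\sum_{l<r}\mathbf S^{2l}h\Big\rangle.\end{aligned}$$

This is the stated sum. In the reversible case, $\mathbf S=\mathbf P$ and $Cg\equiv g-\mathbf Pg$, so $T^{(r)}g\equiv\mathbf P^rg$.

(b) By (14) and the Cauchy-Schwarz inequality, $B(h,h)>0$ implies $\sigma^2(Ch)>0$. The gain is maximized at $\theta^*=B(h,h)/\sigma^2(Ch)$, with the stated value. The numerator and denominator of $\tilde\theta$ are quadratic polynomials in $\tilde\mu$ whose coefficients are ergodic averages. Hence $\tilde\theta\to\theta^*$ almost surely. Since $\sqrt t\,\hat\mu_t(Ch)$ is bounded in probability and $\hat\mu_t(Cw)\to0$, replacing $\theta^*$ by $\tilde\theta$ in (1) leaves the limit law unchanged. ∎

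### D. Proof of Theorem 2

The pairs $(X_k,X_{k+1})$ form an irreducible chain with stationary distribution $Q$. Its flow from $(i,j)$ to $(j,l)$ is $Q(i,j)P(j,l)$. For each two-way edge, assign

$$\tau_{ij}=Q(i,j)Q(j,i)\,[\phi(i,j)+\phi(j,i)]/L(i,j)$$

to both transitions $(i,j)\to(j,i)$ and $(j,i)\to(i,j)$. Assign zero to all other transitions. This is a circulation of the pair chain, and its score is (6). In particular, $U\phi$ has mean zero.

For centered $\phi$, Lemma 1 gives

$$\sigma(\phi,U\phi)=\sum_{\{i,j\}}\tau_{ij}[\phi(i,j)+\phi(j,i)]$$

and

$$\begin{aligned}\sigma^2(U\phi)&=\sum_{\{i,j\}}\tau_{ij}^2\Big[\frac1{Q(i,j)P(j,i)}+\frac1{Q(j,i)P(i,j)}-\frac1{Q(i,j)}-\frac1{Q(j,i)}\Big]\\&=\sum_{\{i,j\}}\frac{\tau_{ij}^2\,L(i,j)}{Q(i,j)Q(j,i)}.\end{aligned}$$

Both expressions equal the right side of (7). So does the gain $2\sigma(\phi,U\phi)-\sigma^2(U\phi)$.

For a node function $F$, the gain vanishes only if $F(i)+F(j)=0$ on every two-way edge. For reversible $\mathbf P$, these edges form a connected graph. If it is non-bipartite, then $F=0$. Taking $F=\mathbf Ph$ and applying (1) completes the proof. ∎

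### E. Proof of Theorem 3

Let $\nu(i,j)=\pi(j)p_j(i)$. Under $\nu$, the move $(i,j)\to(j,l)$ has flow $Q(j,i)R_j(i,l)$, which is symmetric in $i$ and $l$. The moves entering $(j,l)$ thus carry flow $Q(j,l)$, and those leaving it carry $Q(l,j)$. These agree, so $\nu$ is stationary.

Define $\kappa$ on each transition from $(i,j)$ as its stationary flow multiplied by

$$\begin{cases}q(j)[\alpha_j(j)+\alpha_j(i)-\bar\alpha_j]&\text{for staying,}\\ q(j)[\bar\alpha_j+x_j(i)+x_j(l)]&\text{for moving to }l.\end{cases}$$

By the definition of $x_j$, the total of $\kappa$ over moves leaving $(i,j)$ is

$$q(j)Q(j,i)\alpha_j(i)=H(i,j)[g(i)+g(j)].$$

By symmetry in $i$ and $l$, this is also the total over moves entering $(j,i)$. The expression is symmetric in $i$ and $j$, so $\kappa$ is a circulation.

Including the loop, the total of $\kappa$ leaving $(i,j)$ is

$$\nu(i,j)\,q(j)\,[\alpha_j(i)-\bar\alpha_j+\mathbf Kg(j)].$$

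The score of $\kappa$ is therefore (9), which proves unbiasedness. Applying Lemma 1 and averaging over $i\sim p_j$ gives

$$\sigma_R(h,C_Rg)=\mathbb E_\pi[qh\mathbf Kg]=B(g,h).$$

Next we bound the variance. Fix $j$ with $q(j)>0$. Given a move from $j$, the variable $x_j(l)-\mathbf R_jx_j(i)$ has mean zero and second moment

$$V_j=\langle x_j,(\mathbf I-\mathbf R_j^2)x_j\rangle_{p_j}=\big\langle\alpha_j-\bar\alpha_j,\,(\mathbf I-\mathbf R_j)(\mathbf I+\mathbf R_j)^{-1}(\alpha_j-\bar\alpha_j)\big\rangle_{p_j}.$$

By (8), $V_j\le\mathrm{Var}_{p_j}[\alpha_j]/q(j)$. Given the current node $j$, the second moment of $C_Rg$ is

$$q(j)^2\Big\{P(j,j)[\alpha_j(j)-\mathbf Kg(j)]^2+\varepsilon(j)[\bar\alpha_j-\mathbf Kg(j)]^2+\varepsilon(j)V_j\Big\}.$$

Since $q(j)\le1$, the law of total variance bounds this by $q(j)\,\mathrm{Var}_{P(j,\cdot)}[\alpha_j]$. The bound is trivial when $q(j)=0$. The second equality in (15) now gives

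$$\sigma_R^2(C_Rg)\le2B(g,g)-\mathbb E_\pi[q(\mathbf Kg)^2],$$

and (10) follows with $g=h$.

It remains to check the two walks. Write $d=d(j)$. If $d=1$, the only eigenvalue of $\mathbf R_j$ is $1$. If $d\ge2$ and $q(j)=1-2/d$, the threshold in (8) is $-1/(d-1)$.

For NBRW with $d\ge2$, $\mathbf R_j$ acts as $-1/(d-1)$ on functions of mean zero. When $d\ge3$, this gives $x_j=\frac{d-1}{d-2}(\alpha_j-\bar\alpha_j)$, hence (11), and $V_j=\mathrm{Var}_{p_j}[\alpha_j]/q(j)$. The walk never stays, so the variance bound is an equality. When $d\le2$, expressions (9) and (11) and both sides of the conditional variance bound all vanish.

For MHDA with $d\ge2$ and $i\ne l$,

$$p_j(i)R_j(i,l)=p_j(i)p_j(l)+\frac{\min\{p_j(i),p_j(l)\}^2}{d-1}\le\frac d{d-1}\,p_j(i)p_j(l).$$

The equality shows that $\mathbf R_j$ is reversible. The inequality gives, for every $y$,

$$\langle y,(\mathbf I-\mathbf R_j)y\rangle_{p_j}=\frac12\sum_{i,l}p_j(i)R_j(i,l)[y(i)-y(l)]^2\le\frac d{d-1}\mathrm{Var}_{p_j}[y].$$

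Every eigenvalue is therefore at least $-1/(d-1)$. ∎

### F. Proof of Theorem 5

(a) Let $\Gamma$ range over the cycles of length at most $r$, and let $n_e$ be the number of them that contain the arc $e$. Define

$$\rho(\Gamma)=\sum_{e\in\Gamma}\frac{n_e}{Q(e)},\qquad \kappa=\sum_\Gamma\frac{g(\Gamma)}{\rho(\Gamma)}\,\chi_\Gamma,\qquad Tg=g-s_\kappa .$$

Each $\chi_\Gamma$ is a circulation, so $T$ is linear and preserves means. The score at $X_k$ involves only the cycles through $X_k$ and the cycles sharing an arc with them. These lie within distance $2\lfloor r/2\rfloor\le r$. The score uses $\pi$ only through ratios, so $T$ has radius $r$.

For centered $g=h$, put $Z=\sum_\Gamma h(\Gamma)^2/\rho(\Gamma)$. Lemma 1 gives $\sigma(h,s_\kappa)=Z$. Together with the Cauchy-Schwarz inequality, it also gives

$$\sigma^2(s_\kappa)\le\sum_e\frac{\kappa(e)^2}{Q(e)}\le\sum_e\frac{n_e}{Q(e)}\sum_{\Gamma\ni e}\frac{h(\Gamma)^2}{\rho(\Gamma)^2}=Z.$$

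The gain is thus at least $Z\ge0$, and $Z>0$ when $\ell(h)\le r$.

(b) Write $Dg=g-Tg$, a statistic of mean zero. We claim that if $g$ and $g'$ differ at a single node $v$, then $\Delta=Dg-Dg'$ satisfies

$$\sigma(\Delta,h)=0.\tag{16}$$

Assume this for the moment. Changing the zero function into $h$ one node at a time gives $\sigma(Dh-D0,h)=0$. Safety at $g=0$ gives $\sigma^2(D0)=0$. Hence $\sigma(Dh,h)=0$ and

$$\sigma^2(Th)=\sigma^2(h)+\sigma^2(Dh)\ge\sigma^2(h).$$

Safety then forces equality. We prove (16) in four steps.

*Step 1: moving $h$ away from $v$.* Call an arc *inner* if both ends are within distance $2r$ of $v$, and *outer* otherwise. In the graph of inner arcs, the fundamental cycles of a breadth-first tree rooted at $v$ have length at most $4r+1$. Thus $h(\Gamma)=0$ on each of them, and there is a node function $\zeta$ with $h(i)=\zeta(j)-\zeta(i)$ on every inner arc $(i,j)$. Set $\zeta=0$ outside the ball. The arc function

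$$z(i,j)=h(i)-\zeta(j)+\zeta(i)$$

is centered, is supported on outer arcs, and satisfies $z\equiv h$. If there are no outer arcs, (16) follows. Assume that there is at least one.

*Step 2: a second chain.* Replace each outer arc $e=(i,j)$ by a directed path through $4r+1$ new nodes. The path is entered from $i$ with probability $P(i,j)$ and followed deterministically to $j$. Mark the quantities of this chain with a star. Its stationary distribution is proportional to $\pi$ at the old nodes and to $Q(e)$ at the new nodes of $e$. The ball of radius $2r$ about $v$ is unchanged.

Extend $g$ and $g'$ by zero. For a function $y$ on outer arcs, let $y^*$ equal $y(e)$ at the middle new node of each $e$, and zero elsewhere. Then $z^*$ is centered.

Changing the value at one middle node affects the rule only when $X_k$ is within distance $r$ of that node. The next $r$ steps are then deterministic, so the change in $D^*$ is a node function supported on the new path. This function has mean zero, and the nodes of the path have equal mass. It therefore sums to zero on each traversal, and its partial sums are bounded. Changing the middle nodes one at a time, we obtain

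$$D^*(g+y^*)\equiv D^*g\quad\text{for every }y.$$

*Step 3: using safety.* Choose $y$ so that $g+y^*$ is centered. Then $g+y^*+sz^*$ is centered for every real $s$. Safety and Step 2 give

$$2\sigma^*(D^*g,\;g+y^*+sz^*)\ge\sigma^*(D^*g,D^*g)\ge0 .$$

An affine function of $s$ that is bounded below is constant, so $\sigma^*(D^*g,z^*)=0$. The same argument applies to $g'$. Thus $\Delta^*=D^*g-D^*g'$ satisfies $\sigma^*(\Delta^*,z^*)=0$.

*Step 4: returning to the original chain.* Both $\Delta_k$ and $\Delta_k^*$ vanish unless $X_k$ is within distance $r$ of $v$. In that case they are the same function of a window that uses only inner arcs. Deleting the new nodes from a trajectory of the second chain gives a trajectory of the original chain.

Cut both trajectories into tours that end with successive crossings of one fixed outer arc. No window on which $\Delta$ or $\Delta^*$ is nonzero straddles a cut. The tour sums of $(\Delta^*,z^*)$ therefore equal those of $(\Delta,z)$, and they are independent and identically distributed across tours. For centered statistics with this property, the asymptotic covariance is the expected product of the tour sums divided by the expected tour length. Hence $\sigma(\Delta,z)=0$. Since $z\equiv h$, this proves (16). ∎
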